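# RELATIVE RISK ESTIMATION IN PROPORTIONAL HAZARDS REGRESSION WITH A NONDIFFERENTIABLE RISK FUNCTION

Claude

*Autonomous unpublished manuscript*

Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] proved asymptotic normality for a local partial likelihood estimator of $\psi(x_2)-\psi(x_1)$ when the risk function $\psi$ is smooth near both points. We require smoothness, of order $\gamma$, only of the contrast $\psi(x_2+u)-\psi(x_1+u)$. The risk function is merely Hölder continuous of order $\beta>0$, and the design and censoring distributions are Hölder continuous of order $\eta\ge0$. Put $\beta^*=\gamma/(2\gamma+1)$. We construct an explicit estimator that is asymptotically normal at the rate $n^{-\beta^*}$ when $\beta+\eta>\beta^*$, and show that no estimator attains this rate uniformly when $\beta+\eta<\beta^*$. Away from the points $\beta=\beta^*/2,\beta^*/3,\ldots$, the estimator has the smallest possible asymptotic variance. This variance is a step function of $\beta$. It is constant in the absence of censoring and can have infinitely many jumps otherwise. Under the conditions of Chen and Zhou we obtain their bias with a variance that is never larger than theirs and can be smaller by an arbitrarily large factor.

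**1. Introduction.** Regression analysis of censored survival times usually rests on the proportional hazards model, in which a survival time $T$ has conditional hazard

$$(1.1)\qquad \lambda(t|x)=\lambda_0(t)\exp\{\psi(x)\}$$

given $X=x$. Here $X$ is real with density $f$, and both $\lambda_0$ and $\psi$ are unknown. The data are $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$, and $C$ is independent of $T$ given $X$. Only differences of $\psi$ are identified, and our target is $\alpha=\psi(x_2)-\psi(x_1)$ for fixed $x_1\ne x_2$. Write

$$\Lambda_0(t)=\int_0^t\lambda_0,\qquad \rho(u)=\psi(x_2+u)-\psi(x_1+u),\qquad a_k(t)=e^{\psi(x_k)}f(x_k)P(Y\ge t|X=x_k).$$

Fan, Gijbels and King [5] estimated the derivatives of $\psi$ by local partial likelihood. Chen and Zhou [3] pooled neighborhoods of $x_1$ and $x_2$ to estimate $\alpha$ itself. For a local fit of degree $p$ with kernel $K$ and bandwidth $h$, their main theorem states that

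$$(1.2)\qquad \sqrt{nh}\,(\hat\alpha_{\rm CZ}-\alpha-b_n)\xrightarrow{D}N\Big(0,\frac{\int K^2}{\kappa_{\rm CZ}}\Big),\qquad \kappa_{\rm CZ}=\int\frac{a_1a_2}{a_1+a_2}\,d\Lambda_0,$$

where $b_n=h^{p+1}\rho^{(p+1)}(0)\int u^{p+1}K(u)\,du/(p+1)!$. It assumes at least $p+1$ continuous derivatives of $\psi$, although the bias involves only the contrast $\rho$. The distinction matters most when two treatment arms are compared at the same covariate value. Then $\rho$ is the treatment effect, which may be much simpler than the prognostic effect of the covariate.

In a linear model, a rough term shared by two samples cancels when their averages are subtracted. In (1.1) it does not. Variation of $\psi$ that the data cannot resolve acts as a frailty, and the pooled hazards cease to be proportional [7, 12]. Linearizing around a pilot estimate of $\psi$ leaves the squared error of that estimate, which is too large when $\psi$ is very rough.

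In this paper we determine how rough $\psi$ may be and what its roughness costs. Theorem 1 gives asymptotic normality with no derivatives of $\psi$. If the design and censoring distributions are Lipschitz in $x$, any positive Hölder exponent suffices. Theorem 2 shows that the variance in Theorem 1 is optimal, even if the baseline hazard, design and censoring distributions are known. Theorem 3 shows that the smoothness threshold in Theorem 1 cannot be lowered.

Several earlier studies are related. Chen, Guo, Sun and Wang [2] introduced a global partial likelihood for smooth $\psi$, derived its asymptotic bias and variance, and proved efficiency for linear functionals. Ghosal, Meng and Li [10] studied inference for relative risks with neural networks, and Gao and Hastie [9] proposed orthogonal estimators of parametric treatment effects in the Cox model. For smooth $\psi$, our variance has the form found in [5] for a parametric baseline, and we do not claim that constant as new. In mean regression, contrasts smoother than the regression functions were studied by Gao and Han [8], Kennedy, Balakrishnan, Robins and Wasserman [13] and Hou and Li [11]. The boundary $\beta+\eta=\beta^*$ is the one found in [13] for that problem. What is new here is that this boundary can be reached in (1.1), despite the frailty and the unknown baseline, and that the efficiency bound has a sequence of further transitions inside it.

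The proofs borrow several ideas. Cellwise Nelson–Aalen estimators appear in [14]. Identification of a relative risk under frailty from behavior near time zero goes back to [4]. Projecting a score on higher derivatives of the likelihood was developed in [18]. Our lower bounds use mixtures of small bumps, as in [13, 15].

Section 2 gives the estimator and the three theorems. Section 3 evaluates the variances in two examples, and Section 4 lists what remains open. All theorems are proved in the Appendix.

**2. Estimators based on local cumulative hazards.** Throughout, $t$ ranges over $\{\Lambda_0<\infty\}$. A function is Hölder of order $\gamma>0$ if it has $\lceil\gamma\rceil-1$ bounded derivatives, the last being Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$. For $k=1,2$, define

$$g_k(t,u)=f(x_k+u)P(C\ge t|X=x_k+u),\qquad \omega_k=\int a_k\,d\Lambda_0,$$

$$q_k(s)=f(x_k)P\{e^{\psi(x_k)}\Lambda_0(Y)\ge s\,|\,X=x_k\},\qquad s\ge0.$$

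Then $\int q_k=\omega_k=f(x_k)P(\delta=1|X=x_k)$. For an integer $J\ge1$, let

$$(2.1)\qquad \kappa_J=\min_{\deg w\le J-1}\int_0^\infty\big[w(s)^2q_1(s)+\{1-w(s)\}^2q_2(s)\big]\,ds,\qquad \sigma_J^2=\frac{\int K^2}{\kappa_J},$$

the minimum being over polynomials $w$. In particular, $1/\kappa_1=1/\omega_1+1/\omega_2$.

2.1. *Estimation of the relative risk.* In a short interval of covariate values, the pooled cumulative hazard is nearly a polynomial of degree $J$ in $\Lambda_0$. Its coefficients are multiples of the cumulants of $e^\psi$ over the interval. They vary roughly from one interval to the next, but the coefficients near $x_2$ are a smooth linear transform of those near $x_1$. We estimate this transform.

Let $e=(1,0,\ldots,0)^T\in\mathbb R^J$ and $\pi(s)=(1,2s,\ldots,Js^{J-1})^T$. For $\phi\in\mathbb R^J$, let $D(\phi)$ be the $J\times J$ matrix whose $(j,l)$ entry is the coefficient of $s^j$ in $(\phi_1s+\cdots+\phi_Js^J)^l$. Thus $D(\phi)b$ lists the first $J$ coefficients of the composition of the polynomials with coefficients $b$ and $\phi$. The matrix $D(\phi)$ is lower triangular with first column $\phi$, and $D(e)$ is the identity. For $l\ge2$, its $(j,l)$ entry involves only $\phi_1,\ldots,\phi_{j-1}$.

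*Step 1.* Put $L=\log(nh)$, $H=he^{\sqrt L}$ and $W=[-H,H)$. Divide $W$ into $\lceil2nH/L^3\rceil$ cells $I$ of equal length $\epsilon$, and set $m=n\epsilon\sim L^3$. Among subjects with $X_i\in x_k+I$, let $N_{kI}(t)$ count the observed failures up to $t$, and let $Y_{kI}(t)$ count those with $Y_i\ge t$. Let $\hat y_k(t)=\min_IY_{kI}(t)/m$ if this number is at least $1/L$, and let $\hat y_k(t)=0$ otherwise. Define

$$\hat A_{kI}(t)=\int_0^t1\{\hat y_k>0\}\frac{dN_{kI}}{Y_{kI}}.$$

Let $\hat B_k$ be the average of the $\hat A_{kI}$ over the cells, and put $\hat\pi_k(t)=\pi(\hat B_k(t-))$.

*Step 2.* Regress each $\hat A_{kI}$ on powers of $\hat B_k$, and $\hat B_2$ on powers of $\hat B_1$:

$$\hat\Gamma_k=\int\hat y_k\hat\pi_k\hat\pi_k^T\,d\hat B_k,\qquad \hat b_k(u)=\hat\Gamma_k^{-1}\int\hat y_k\hat\pi_k\,d\hat A_{kI}\quad(u\in I),$$

$$\hat v=\Big(\int\hat y_1\hat y_2\hat\pi_1\hat\pi_1^T\,d\hat B_1\Big)^{-1}\int\hat y_1\hat y_2\hat\pi_1\,d\hat B_2.$$

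*Step 3.* Find polynomials $\hat\phi_1(u),\ldots,\hat\phi_J(u)$ of degree less than $\gamma$ such that

$$(2.2)\qquad \int_Wu^l\{\hat b_2(u)-D(\hat\phi(u))\hat b_1(u)\}\,du=0\qquad\text{for all integers }0\le l<\gamma.$$

The $j$th row is a linear system for $\hat\phi_j$ once the preceding rows have been solved, so no iteration is needed.

*Step 4.* Put $\hat\Sigma=\hat\Gamma_1^{-1}+\hat\Gamma_2^{-1}$, $\hat\kappa=e^T\hat\Sigma^{-1}e$ and $\hat c=\hat\Sigma^{-1}e/\hat\kappa$. With $K_h(u)=K(u/h)/h$, the estimator is

$$(2.3)\qquad \hat\alpha=\log\hat v_1+\int K_h(u)\Big[\log\hat\phi_1(u)+\hat c^T\{\hat b_2(u)-D(\hat\phi(u))\hat b_1(u)\}\Big]du.$$

Set $\hat\alpha=0$ if any step is undefined.

We work under five conditions, in which $u_0>0$ is small and $\beta^*=\gamma/(2\gamma+1)$.

1. $K$ is bounded and compactly supported, and $\int K=1$.
2. On $[-u_0,u_0]$, $\rho$ is Hölder of order $\gamma$, and $\psi(x_k+\cdot)$ is Hölder of order $\beta$, where $0<\beta\le\min(1,\gamma)$.
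3. For each $t$, $g_k(t,\cdot)$ is continuous at $0$. Also $\omega_k>0$.
4. Either $\eta=0$, or $0<\eta\le1$ and $g_k(t,\cdot)$ is Hölder of order $\eta$ on $[-u_0,u_0]$, uniformly in $t$.
5. $nh\to\infty$, and $nh^{2\gamma+1}$ is bounded.

Let $\Psi_n(R)$ be the set of risk functions within uniform distance $1/\log n$ of $\psi$ whose Hölder norms in condition 2 are at most $R$. When the risk function varies over this set, $f$, $\Lambda_0$ and the conditional law of $C$ are held fixed. Write

$$\alpha_h=\int K(u)\rho(hu)\,du,$$

always evaluated at the risk function that generates the data.

THEOREM 1. *Assume conditions 1–5, and suppose that*

$$(2.4)\qquad \beta+\eta>\beta^*\qquad\text{and}\qquad(J+1)\beta>\beta^*.$$

*Then $\hat\kappa\xrightarrow{p}\kappa_J>0$ and*

$$\sqrt{nh}\,(\hat\alpha-\alpha_h)\xrightarrow{D}N(0,\sigma_J^2).$$

*For each $R$, the same limits hold along every sequence of risk functions $\psi_n\in\Psi_n(R)$.*

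The second inequality in (2.4) can always be met by the choice of $J$. If the moments of $K$ of orders $1\le l<\gamma$ vanish, then $\alpha_h-\alpha=O(h^\gamma)$, and $h\asymp n^{-1/(2\gamma+1)}$ gives $\hat\alpha-\alpha=O_p(n^{-\beta^*})$. With such a kernel and $nh^{2\gamma+1}\to0$, the standard error $\{\int K^2/(nh\hat\kappa)\}^{1/2}$ yields asymptotically valid confidence intervals for $\alpha$.

To compare with (1.2), recall the assumptions of [3]. The kernel is a bounded, symmetric, compactly supported density. The function $\psi$ has $p_1+1\ge p+1$ continuous derivatives near $x_k$. The density $f$ is continuous at $x_k$, and $P(Y\ge t|X=\cdot)$ is equicontinuous there. Finally, $nh\to\infty$, a second bandwidth satisfies $h/h_1\to0$, and $nh^{2p+3}$ and $nh_1^{2p_1+3}$ are bounded. Implicitly, $\kappa_{\rm CZ}>0$.

Write $\hat\alpha(K,h)$ for (2.3) with $J=1$ and $\gamma=p_1+1$. For $0\le j\le p$, choose $K_j$ satisfying condition 1 with $\int u^lK_j=1\{l=j\}$ for $1\le l\le p_1$, and set

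$$\hat\alpha^\dagger=\hat\alpha(K,h)-\sum_{j=1}^p\Big(\frac h{h_1}\Big)^j\Big(\int u^jK\Big)\{\hat\alpha(K_j,h_1)-\hat\alpha(K_0,h_1)\}.$$

For $p=1$ the sum is zero.

COROLLARY 1. *Under the assumptions of* [3],

$$\sqrt{nh}\,(\hat\alpha^\dagger-\alpha-b_n)\xrightarrow{D}N(0,\sigma_1^2).$$

*This remains true if differentiability is assumed only for $\rho$, and $\psi$ is Hölder of some order $\beta>(p_1+1)/(2p_1+3)$ near $x_1$ and $x_2$. Moreover, $\kappa_1\ge\kappa_{\rm CZ}$, with equality if and only if $a_1$ and $a_2$ are proportional $d\Lambda_0$-almost everywhere.*

2.2. *Lower bounds.* The next theorem shows that the increase of variance with $J$ cannot be avoided.

THEOREM 2. *Assume conditions 1–3, let $h\asymp n^{-1/(2\gamma+1)}$, and suppose that $J=1$ or $J\beta<\beta^*$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde\alpha_n$, even one that uses $f$, $\Lambda_0$ and the censoring law, satisfies*

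$$\sup_R\liminf_{n\to\infty}\sup_{\Psi_n(R)}E\,\ell\{\sqrt{nh}\,(\tilde\alpha_n-\alpha_h)\}\ge E\,\ell(\sigma_JZ),\qquad Z\sim N(0,1).$$

Suppose that $\beta+\eta>\beta^*$ and that $\beta^*/\beta$ is not one of $2,3,\ldots$. Both theorems then apply with

$$(2.5)\qquad J=\max\{1,\lfloor\beta^*/\beta\rfloor\}.$$

Hence $\hat\alpha$ attains the bound, and $\sigma_J^2$ is the efficient variance for the centering $\alpha_h$.

THEOREM 3. *Suppose that $\beta+\eta<\beta^*$. There are $R<\infty$ and $c>0$ such that every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\sup P\big(|\tilde\alpha_n-\alpha|\ge n^{-\beta^*+c}\big)\ge\tfrac12.$$

*The supremum is over the models satisfying conditions 2–4 with Hölder norms at most $R$ and $\omega_k\ge1/R$. It may be restricted to models with uniform $X$ and $\Lambda_0(t)=t$.*

REMARK 1. Completing the square in (2.1) gives

$$(2.6)\qquad \kappa_J=\kappa_\infty+\min_{\deg w\le J-1}\int\Big(w-\frac{q_2}{q_1+q_2}\Big)^2(q_1+q_2),\qquad \kappa_\infty=\int\frac{q_1q_2}{q_1+q_2}.$$

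Both $q_k$ are positive near zero, so $\kappa_\infty>0$. Since $q_k(s)\le f(x_k)e^{-s}$, polynomials are dense in $L^2(q_1+q_2)$, and $\kappa_J\downarrow\kappa_\infty$. The efficient variance therefore stays bounded as $\beta\downarrow0$. It has infinitely many jumps unless $q_2/(q_1+q_2)$ agrees almost everywhere with a polynomial on $\{q_1+q_2>0\}$.

REMARK 2. The quantity $\kappa_\infty$ has the same log-rank form as $\kappa_{\rm CZ}$. It compares the two samples at equal values of $e^\psi\Lambda_0(t)$, as in rank estimation for accelerated failure times [16], whereas $\kappa_{\rm CZ}$ compares them at equal values of $t$.

2.3. *Differences between groups.* Let the risk function be $\psi(x,z)$, where $z\in\{z_1,z_2\}$ labels a group, and let the target be $\psi(x,z_2)-\psi(x,z_1)$. Replace the point $x_k+u$ by $(x+u,z_k)$, and $f(x_k+u)$ by the joint density of covariate and group at that point. The proofs use the two neighborhoods only as disjoint sets of subjects indexed by $u$, so Theorems 1–3 hold unchanged.

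For example, consider a randomized trial with a Lipschitz covariate density and censoring that depends only on the arm. Then $\eta=1$, and the treatment effect can be estimated at the rate given by its own smoothness for every $\beta>0$. The variance displayed in Theorem 2 of [3] is $\sigma_1^2$. Its derivation there uses one at-risk probability for both groups, which we do not need.

**3. Numerical comparisons.** The values below are calculated from the asymptotic formulas. In both examples $f(x_1)=f(x_2)=f_0$, $\gamma=2$ and $\eta=1$.

3.1. *No censoring.* If every failure is observed, then $q_1=q_2=f_0e^{-s}$, and $\kappa_J=f_0/2$ for every $J$. Roughness of $\psi$ costs nothing. The variance in (1.2) exceeds ours by a factor of $1.11$ when $e^\alpha=2$, and $1.26$ when $e^\alpha=3$. For $\alpha>0$,

$$\kappa_{\rm CZ}\le f_0\int_0^\infty\min\{1,e^\alpha\exp(-e^\alpha s)\}\,ds=f_0(1+\alpha)e^{-\alpha},$$

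so the factor is at least $e^\alpha/(2+2\alpha)$.

3.2. *Administrative censoring.* Let $C\equiv\tau$ and $s_0=e^{\psi(x_1)}\Lambda_0(\tau)$. Then $q_1=f_0e^{-s}1\{s\le s_0\}$ and $q_2=f_0e^{-s}1\{s\le e^\alpha s_0\}$. If $\alpha\ne0$, the ratio in (2.6) is a nonconstant step function, so the efficient variance has infinitely many jumps. Table 1 gives the limiting values for short follow-up.

TABLE 1
*Efficient variances for $e^\alpha=2$ as $s_0\to0$*

| Range of $\beta$ | $J$ | $\kappa_J/(f_0s_0)$ | $\sigma_J^2/\sigma_1^2$ |
|---|---|---|---|
| $(1/5,\,1]$ | 1 | $2/3$ | 1 |
| $(2/15,\,1/5)$ | 2 | $6/11$ | 1.222 |
| $(1/10,\,2/15)$ | 3 | $278/513$ | 1.230 |
| $\beta\downarrow0$ | $\infty$ | $1/2$ | 1.333 |

**4. Conclusion.** Asymptotically normal estimation of a relative risk does not require a differentiable risk function. The rate is governed by the smoothness of the contrast as long as $\beta+\eta>\beta^*$. The roughness of $\psi$ then affects only the variance, through the number (2.5) of local cumulants that must be treated as nuisance parameters. We have not settled the boundary $\beta+\eta=\beta^*$, the efficient variance at the jump points, or the case of several continuous covariates. The estimator also requires $\gamma$ and $J$ to be chosen in advance.

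## APPENDIX: PROOFS

For Theorem 1, let the data come from $\psi_n\in\Psi_n(R)$. This includes $\psi_n=\psi$ when $R$ is large. Write $\theta_k(u)=\exp\psi_n(x_k+u)$ and $r_n=(nH)^{-1/2}$. The symbols $\tilde O$ and $\tilde O_p$ suppress fixed powers of $L$. Since $H/h$ grows faster than every such power,

$$\tilde O_p(r_n)=o_p\{(nh)^{-1/2}\}.$$

Condition 5 gives $H\le n^{-1/(2\gamma+1)+o(1)}$ and $r_n\ge n^{-\beta^*-o(1)}$. Also $\epsilon=n^{-1+o(1)}$ and $\min(\gamma,1)>\beta^*$. Hence, by (2.4),

$$({\rm A}.1)\qquad \epsilon^{\beta+\eta}+\epsilon^{(J+1)\beta}+\epsilon^{\min(\gamma,1)}+H^{\gamma+\beta}=O(r_n).$$

Let ${\rm ave}_I$ denote the Lebesgue average over $u\in I$, and define

$$y_{kI}={\rm ave}_I(g_ke^{-\theta_k\Lambda_0}),\qquad dA_{kI}=\frac{{\rm ave}_I(g_k\theta_ke^{-\theta_k\Lambda_0})}{y_{kI}}\,d\Lambda_0,\qquad \mathcal T_k=\Big\{t:\min_Iy_{kI}(t)\ge\frac1{2L}\Big\}.$$

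Then $EY_{kI}=my_{kI}$, and $y_{kI}\le c_1e^{-c_2\Lambda_0}$ for positive constants $c_1,c_2$. In particular, $\Lambda_0=O(\log L)$ on $\mathcal T_k$.

We use the filtration generated by the failure and censoring histories and by the cell to which each subject belongs. The exact covariates are not included. Since $A_{kI}$ is the crude cumulative hazard in its cell, the processes

$$M_{kI}=N_{kI}-\int Y_{kI}\,dA_{kI}$$

are orthogonal martingales with predictable variations $\int Y_{kI}\,dA_{kI}$; see [6], Theorem 1.3.1 and Chapter 2.

LEMMA A.1. *There are deterministic functions $B_k$, with $B_k(0)=0$ and $dB_k/d\Lambda_0\to e^{\psi(x_k)}$ uniformly, and bounded deterministic vectors $b_k(u)$, $\phi(u)$ and $v$, for which the following hold uniformly in $u\in W$.*

(a) *The function $b_k$ is constant on cells and ${\rm ave}_Wb_k=e$. On $\mathcal T_k$, for $u\in I$,*

$$dA_{kI}=\{\pi(B_k)^Tb_k(u)+\tilde O(r_n)\}\,dB_k.$$

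(b) *On $\mathcal T_1$, $dB_2=\{\pi(B_1)^Tv+\tilde O(r_n)\}\,dB_1$.*

(c) *We have $b_2=D(\phi)b_1+O(r_n)$ and $v_1\phi_1=e^\rho$. Each of $b_1,b_2,\phi$ equals $e+O(H^\beta)$.*

(d) *There are polynomials $\phi_j^0$ of degree less than $\gamma$ with $\phi_1-\phi_1^0=O(H^\gamma)$, and $\phi_j-\phi_j^0=O(r_n)$ for $j\ge2$.*

PROOF. Put $F_{kI}(s)=-\log{\rm ave}_Ie^{-s\theta_k}$. Let $E_s$ refer to the probability on $I$ with density proportional to $e^{-s\theta_k}$. Then $F_{kI}'(s)=E_s\theta_k$, and $F_{kI}^{(j)}(s)$ is, up to sign, the $j$th cumulant of $\theta_k$ under $E_s$. The oscillation of $\theta_k$ on $I$ is $O(\epsilon^\beta)$. Thus $F=F_{kI}$ satisfies, uniformly in $s\ge0$,

$$({\rm A}.2)\qquad F(0)=0,\qquad F'\asymp1,\qquad F^{(j)}=O(\epsilon^{j\beta})\quad(2\le j\le J+1).$$

Property (A.2) is preserved by averaging. It is also preserved by composition. Indeed, every term of $(F\circ G)^{(j)}$ is a multiple of $F^{(l)}(G)\prod_{i\le l}G^{(j_i)}$ with $\sum j_i=j$. For $j\ge2$, this is $O(\epsilon^{j\beta})$ when $l=1$, and also when $l\ge2$, because $l+\sum_{j_i\ge2}j_i\ge j$. Applying the same formula inductively to $F\circ F^{-1}$ shows that (A.2) is preserved by inversion.

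Let $\bar F_k$ be the average of the $F_{kI}$, and put $B_k=\bar F_k(\Lambda_0)$. Its derivative with respect to $\Lambda_0$ lies between the extremes of $\theta_k$ on $W$. For $u\in I$, let $b_k(u)$, $v$ and $\phi(u)$ consist of the Taylor coefficients of orders $1,\ldots,J$ at zero of

$$F_{kI}\circ\bar F_k^{-1},\qquad \bar F_2\circ\bar F_1^{-1},\qquad s\mapsto\bar F_1\{e^{\rho(u)}\bar F_2^{-1}(s)\},$$

respectively. All three functions satisfy (A.2), and the first averages to the identity over the cells.

At $s=\Lambda_0(t)$,

$$\frac{dA_{kI}}{d\Lambda_0}=F'_{kI}(s)+\frac{{\rm Cov}_s(g_k,\theta_k)}{E_sg_k}.$$

The covariance is $O(\epsilon^{\beta+\eta})$, and $E_sg_k\ge y_{kI}\ge1/(2L)$ on $\mathcal T_k$. Taylor's formula for the derivatives of the first two functions has remainder $O(B_k^J\epsilon^{(J+1)\beta})$, with $k=1$ for the second. Together with (A.1), this proves (a) and (b).

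For $u,u'\in I$, we have $\theta_2(u')=e^{\rho(u)}\theta_1(u')+O(\epsilon^{\min(\gamma,1)})$. Cumulants are polynomials in moments. Therefore the first $J$ Taylor coefficients of $F_{2I}(s)$ and $F_{1I}(e^{\rho(u)}s)$ differ by $O(r_n)$. Composing with $\bar F_2^{-1}$ gives $b_2=D(\phi)b_1+O(r_n)$. The first coordinates are

$$b_{k,1}(u)=\frac{{\rm ave}_I\theta_k}{{\rm ave}_W\theta_k},\qquad v_1=\frac{{\rm ave}_W\theta_2}{{\rm ave}_W\theta_1},\qquad \phi_1=\frac{e^\rho}{v_1},$$

and all other coordinates are $O(\epsilon^{2\beta})$. This proves (c).

For $j\ge2$, $\phi_j$ is a linear combination of $e^\rho,\ldots,e^{j\rho}$ whose coefficients are constant in $u$ and of order $O(\epsilon^{2\beta})$. Taylor expansion in $u$ and (A.1) give (d). □

LEMMA A.2. *Let $\Gamma_k=\int\pi(s)\pi(s)^Tq_k(s)\,ds$. Then $\hat\Gamma_k\xrightarrow{p}\Gamma_k$, which is positive definite, and $\hat v-v=\tilde O_p(r_n)$. For deterministic $w=w_n$ supported in $W$,*

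$$({\rm A}.3)\qquad \int w(\hat b_k-b_k)=\tilde O_p\big(n^{-1/2}\|w\|_2+r_n\|w\|_1\big).$$

*The vectors $\sqrt{nh}\int K_h(\hat b_k-b_k)$, $k=1,2$, converge jointly to independent normal vectors with mean zero and covariances $\Gamma_k^{-1}\int K^2$.*

PROOF. For large $n$ there are at most $e^{2L}$ cells. Put $y_k(t)=f(x_k)P(Y\ge t|X=x_k)$, computed under $\psi$. Condition 3, Bernstein's inequality and $m\sim L^3$ give, for each fixed $t$,

$$({\rm A}.4)\qquad \max_I|Y_{kI}(t)/m-y_k(t)|\xrightarrow{p}0.$$

By monotonicity, the supremum of $Y_{kI}$ over $\{y_{kI}<1/(2L)\}$ is a binomial variable with mean at most $m/(2L)$. It reaches $m/L$ with probability at most $e^{-m/(6L)}$. Hence $\{\hat y_k>0\}\subset\mathcal T_k$ with probability tending to one.

Let $V$ be predictable, bounded by a fixed power of $L$, and zero outside $\mathcal T_k\cap\{\hat y_k>0\}$. On that set $Y_{kI}\ge m/L$. Also $(\int_Iw)^2\le\epsilon\int_Iw^2$. Orthogonality and Doob's inequality therefore give

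$$({\rm A}.5)\qquad \sup_t\Big|\sum_I\Big(\int_Iw\Big)\int_0^tV\frac{dM_{kI}}{Y_{kI}}\Big|=\tilde O_p(n^{-1/2}\|w\|_2).$$

Taking $w=1/(2H)$ and averaging Lemma A.1(a) over the cells, we obtain

$$({\rm A}.6)\qquad \sup_t\Big|\int_0^tV\,d(\hat B_k-B_k)\Big|=\tilde O_p(r_n).$$

Since $\hat y_k$ is nonincreasing, it follows that $\hat B_k-B_k=\tilde O_p(r_n)$ uniformly on $\{\hat y_k>0\}$.

Consequently, with probability tending to one, $\hat y_k(t)>0$ implies

$$t\in\mathcal T_k,\qquad |\hat B_k(t-)-B_k(t)|\le1,\qquad \hat y_k(t)\le2c_1.$$

These conditions are predictable. We may thus multiply $\hat y_k$ by their indicator in all the integrals below, which makes (A.5) and (A.6) applicable.

For $u\in I$, put $Z_k(u)=\int\hat y_k\hat\pi_k\,dM_{kI}/Y_{kI}$, and let $\tilde\Gamma_k=\int\hat y_k\hat\pi_k\pi(B_k)^T\,dB_k$. Lemma A.1(a) and (A.6) give, uniformly in $u$,

$$\int\hat y_k\hat\pi_k\,d\hat A_{kI}=\tilde\Gamma_kb_k(u)+Z_k(u)+\tilde O(r_n),\qquad \hat\Gamma_k-\tilde\Gamma_k=\tilde O_p(r_n).$$

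Write $s_k=e^{\psi(x_k)}\Lambda_0$. For each $t$, the integrand of $\tilde\Gamma_k$ with respect to $d\Lambda_0$ is bounded and, by (A.4), converges in probability. Its absolute mean is at most a constant times $(1+\Lambda_0)^{2J}e^{-c_2\Lambda_0}$, which is integrable. Dominated convergence gives

$$\tilde\Gamma_k\xrightarrow{p}\int y_k\pi(s_k)\pi(s_k)^T\,ds_k=\Gamma_k.$$

This matrix is positive definite because $q_k>0$ near zero. Therefore, uniformly in $u$,

$$({\rm A}.7)\qquad \hat b_k(u)-b_k(u)=\hat\Gamma_k^{-1}Z_k(u)+\tilde O_p(r_n),$$

and (A.3) follows from (A.5).

In the same way, Lemma A.1(b) and (A.6) give

$$\int\hat y_1\hat y_2\hat\pi_1\,d\hat B_2=\Big(\int\hat y_1\hat y_2\hat\pi_1\hat\pi_1^T\,d\hat B_1\Big)v+\tilde O_p(r_n),$$

and the matrix converges to $\int y_1y_2\pi(s_1)\pi(s_1)^T\,ds_1$. The sets $\{y_k>0\}$ are nested intervals of positive $\Lambda_0$-measure, so this limit is positive definite. This proves the claim about $\hat v$.

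Finally, $\sqrt{nh}\int K_hZ_k$ is the terminal value of a martingale with jumps of size $\tilde O\{(nh)^{-1/2}\}$ and predictable variation

$$h\sum_I\epsilon\,({\rm ave}_IK_h)^2\int\frac{m\hat y_k}{Y_{kI}}\,\hat y_k\hat\pi_k\hat\pi_k^T\,dA_{kI}.$$

Since $\epsilon/h\to0$, we have $h\sum_I\epsilon({\rm ave}_IK_h)^2\to\int K^2$. The ratio $m\hat y_k/Y_{kI}$ is at most one. By (A.4), it tends to one in probability, uniformly in $I$, wherever $y_k>0$. Also $dA_{kI}/d\Lambda_0\to e^{\psi(x_k)}$ uniformly on $\mathcal T_k$. The same domination as above shows that the variation tends to $\Gamma_k\int K^2$. The martingales for $k=1,2$ are orthogonal, so the martingale central limit theorem ([1], Section II.5) and (A.7) finish the proof. □

PROOF OF THEOREM 1. Let $w$ be a random polynomial of bounded degree. Its coefficients in the basis $(u/H)^l$ are bounded by a constant times $\sup_W|w|$. Applying (A.3) to each basis element gives

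$$({\rm A}.8)\qquad {\rm ave}_W\{w(\hat b_k-b_k)\}=\tilde O_p(r_n)\sup_W|w|,\qquad \int K_hw(\hat b_k-b_k)=\tilde O_p\{(nh)^{-1/2}\}\sup_W|w|.$$

We show by induction on $j$ that

$$({\rm A}.9)\qquad \sup_W|\hat\phi_1-\phi_1|=\tilde O_p(H^\gamma+r_n),\qquad \sup_W|\hat\phi_j-\phi_j|=\tilde O_p(r_n)\quad(j\ge2).$$

Let $z(u)$ be the vector of the $(u/H)^l$, $0\le l<\gamma$. The $j$th row of (2.2) is equivalent to

$${\rm ave}_W\{z\hat b_{1,1}(\hat\phi_j-\phi_j^0)\}={\rm ave}_W\,z\Big\{\hat b_{2,j}-\phi_j^0\hat b_{1,1}-\sum_{l=2}^jD_{jl}(\hat\phi)\hat b_{1,l}\Big\}.$$

By induction, the $D_{jl}(\hat\phi)$ on the right are polynomials with supremum $O_p(1)$. By (A.8) and Lemma A.1(c), the right side equals

$${\rm ave}_W\,z\Big[(\phi_j-\phi_j^0)b_{1,1}+\sum_{l=2}^j\{D_{jl}(\phi)-D_{jl}(\hat\phi)\}b_{1,l}\Big]+\tilde O_p(r_n).$$

For $j=1$ this is $\tilde O_p(H^\gamma+r_n)$. For $j\ge2$ it is $\tilde O_p(r_n)$, by Lemma A.1(d), (A.1) and the bound $b_{1,l}=O(H^\beta)$ for $l\ge2$. The matrix ${\rm ave}_W(zz^T\hat b_{1,1})$ converges in probability to the fixed positive definite matrix ${\rm ave}_W(zz^T)$. Hence the system has a unique solution with probability tending to one, and (A.9) holds.

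Now Lemma A.1(c) gives

$$\hat b_2-D(\hat\phi)\hat b_1=(\hat b_2-b_2)-D(\hat\phi)(\hat b_1-b_1)+\{D(\phi)-D(\hat\phi)\}b_1+O(r_n).$$

Since $b_1=e+O(H^\beta)$, the third term is $(\phi_1-\hat\phi_1)e+\tilde O_p(r_n)$ by (A.9) and (A.1). The entries of $D(\hat\phi)-D(e)$ are polynomials with supremum $\tilde O_p(H^\beta+r_n)$. By (A.8), we may therefore replace $D(\hat\phi)$ by the identity in the second term after integrating against $K_h$, at a cost of $o_p\{(nh)^{-1/2}\}$. Also, uniformly on $W$,

$$\log\hat\phi_1+\phi_1-\hat\phi_1=\log\phi_1+\tilde O_p\{(H^\gamma+r_n)(H^\beta+r_n)\}=\log\phi_1+\tilde O_p(r_n).$$

Substitute these expansions in (2.3), and use $\hat c^Te=1$, $v_1\phi_1=e^\rho$ and $\hat v_1-v_1=\tilde O_p(r_n)$. The result is

$$\hat\alpha-\alpha_h=\hat c^T\int K_h\{(\hat b_2-b_2)-(\hat b_1-b_1)\}+o_p\{(nh)^{-1/2}\}.$$

Let $\Sigma=\Gamma_1^{-1}+\Gamma_2^{-1}$. By Lemma A.2, $\hat\kappa\xrightarrow{p}e^T\Sigma^{-1}e$, and the limit law is normal with variance $\int K^2/(e^T\Sigma^{-1}e)$. Writing $w=d^T\pi$ in (2.1), we have

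$$\kappa_J=\min_d\{d^T\Gamma_1d+(e-d)^T\Gamma_2(e-d)\}=e^T\Sigma^{-1}e,$$

the minimum being attained at $d=\Gamma_1^{-1}\Sigma^{-1}e$. □

PROOF OF COROLLARY 1. Theorem 1 applies to both bandwidths with $\eta=0$ and $J=1$. It gives

$$\hat\alpha(K_j,h_1)-\hat\alpha(K_0,h_1)=h_1^j\rho^{(j)}(0)/j!+O(h_1^{p_1+1})+O_p\{(nh_1)^{-1/2}\}.$$

Both errors are $o_p\{(nh)^{-1/2}\}$. Taylor's formula gives

$$\alpha_h=\alpha+\sum_{j=1}^p\frac{h^j\rho^{(j)}(0)}{j!}\int u^jK+b_n+o(h^{p+1}),$$

and $nh^{2p+3}$ is bounded. This proves the limit.

Next, $\kappa_{\rm CZ}$ is the minimum of $\int\{w^2a_1+(1-w)^2a_2\}\,d\Lambda_0$ over all functions $w(t)$. Its essentially unique minimizer is $a_2/(a_1+a_2)$. The minimum over constants is $\kappa_1$, which proves the last assertion. □

PROOF OF THEOREM 2. We construct priors whose mixtures form a locally asymptotically normal family with information proportional to $\kappa_J$.

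*Blocks.* Fix a smooth, compactly supported $\varphi\ne0$ and a small $c>0$. Cover the support of $\varphi(\cdot/h)$ by consecutive intervals $I$ of length $n^{-1-c}$, called blocks. Let $\varphi_I$ be the value of $\varphi(\cdot/h)$ at the midpoint of $I$. Let $\chi$ vanish outside the blocks and at their endpoints, equal one at points of a block at distance at least $n^{-1-2c}$ from its endpoints, and be linear in between. Put $\varepsilon=n^{-(1+2c)\beta}$. Whenever $|\xi_I|\le1$, the function equal to $\varepsilon\xi_I\chi$ on $I$ has Hölder constant at most $2$ for the exponent $\beta$.

For a subject near $x_k$, write $U_i=X_i-x_k$ and $z_i=k-1$, and assign the subject to the block containing $U_i$, if there is one. Call a block *regular* if it contains exactly one subject and $\chi(U_i)=1$ for that subject. The expected number of nonempty blocks is $O(nh)$, and the expected number of nonempty irregular blocks is $O(nh\,n^{-c})$. For a fixed integer $k_0>1/c$, with probability tending to one no block contains more than $k_0$ subjects. We work on this event.

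*Priors.* Let $w=d^T\pi$ attain (2.1), and put $r=(nh)^{-1/2}\asymp n^{-\beta^*}$. Let $\mu$ be the uniform distribution on $[-1,1]$. Choose polynomials $Q_j$ with $\int Q_j(\xi)\xi^l\,d\mu=j!\,1\{l=j\}$ for $0\le l\le J$, and set

$$Q=\sum_{j=2}^J(-1)^jd_j\varepsilon^{-j}Q_j.$$

Taylor's formula shows that, for smooth $F$,

$$({\rm A}.10)\qquad \int Q(\xi)F(\varepsilon\xi)\,d\mu=\sum_{j=2}^J(-1)^jd_jF^{(j)}(0)+O\Big(\varepsilon\sup_{[-\varepsilon,\varepsilon]}|F^{(J+1)}|\Big).$$

If $J=1$, then $Q=0$. Otherwise $J\beta<\beta^*$, and we choose $c$ so small that $r\varepsilon^{-J}\to0$.

For fixed $\vartheta\in\mathbb R$ and large $n$, draw the $\xi_I$ independently with densities $1+\vartheta r\varphi_IQ$ with respect to $\mu$. Multiply the hazard at $x_k+u$, $u\in I$, by

$$\{1+\varepsilon\xi_I\chi(u)\}\exp\{\vartheta r\varphi(u/h)(k-1-d_1)\}.$$

The contrast becomes $\rho+\vartheta r\varphi(\cdot/h)$, whatever the $\xi_I$, so $\alpha_h$ changes by $\vartheta r\int K\varphi$. Since $r\asymp h^\gamma$, the priors for any finite set of $\vartheta$ are eventually supported in one $\Psi_n(R)$. Let $P_\vartheta$ be the resulting mixture law of the data.

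*Likelihood expansion.* The law of the covariates does not depend on $\vartheta$. Given the covariates, different blocks are independent. Put $s_i=e^{\psi(X_i)}\Lambda_0(Y_i)$. Multiplying a subject's hazard by $V$ multiplies its likelihood by $V^{\delta_i}e^{-(V-1)s_i}$. Let $F_I(a,b)$ be the product of these factors over block $I$, with

$$V_i=\{1+b\chi(U_i)\}\exp\{a\varphi(U_i/h)(z_i-d_1)\}.$$

Relative to the unperturbed model, the block has density

$$\mathcal L_{I,\vartheta}=\int\{1+\vartheta r\varphi_IQ(\xi)\}F_I(\vartheta r,\varepsilon\xi)\,d\mu.$$

In a fixed small neighborhood of $(0,0)$, the functions $F_I$ and $1/F_I$ and the derivatives of $F_I$ up to order $J+2$ are bounded by a constant times $\exp(\sum_{i\in I}s_i/20)$. In the unperturbed model the $s_i$ are independent and stochastically bounded by standard exponential variables. This envelope therefore has bounded tenth moment.

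For $\vartheta\ne0$, put $\zeta_{I,\vartheta}=(\mathcal L_{I,\vartheta}/\mathcal L_{I,0}-1)/(\vartheta r)$. It vanishes on empty blocks. Under $P_0$, given the covariates, it has mean zero and, by (A.10) and the envelope, bounded third absolute moment. For a regular block,

$$\partial_aF_I(0,0)=\varphi(U_i/h)(z_i-d_1)(\delta_i-s_i),\qquad(-1)^j\partial_b^jF_I(0,0)=s_i^j-j\delta_is_i^{j-1}.$$

Since $\varphi_I-\varphi(U_i/h)=o(1)$, (A.10) gives, in $L^2(P_0)$ and uniformly over regular blocks,

$$\zeta_{I,\vartheta}=\varphi(U_i/h)S_i+o(1),\qquad S_i=\delta_i\{z_i-w(s_i)\}-\int_0^{s_i}\{z_i-w(s)\}\,ds.$$

In the unperturbed model $S_i$ is a martingale integral. Condition 3 and dominated convergence give

$$f(x)E(S_i^2|X_i=x)\to\int\{k-1-w(s)\}^2q_k(s)\,ds\qquad(x\to x_k).$$

By the envelope, this second moment changes by $o(1)$ under $P_0$. Irregular nonempty blocks number $o_p(nh)$. Therefore

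$$r^2\sum_IE_0(\zeta_{I,\vartheta}^2|X_1,\ldots,X_n)\xrightarrow{p}\mathcal I:=\kappa_J\int\varphi^2,\qquad r\sum_I(\zeta_{I,\vartheta}-\zeta_{I,1})\xrightarrow{p}0.$$

The third-moment bound gives Lyapunov's condition, $r^2\sum_I\zeta_{I,\vartheta}^2\xrightarrow{p}\mathcal I$ and $r^3\sum_I|\zeta_{I,\vartheta}|^3\xrightarrow{p}0$. Expanding $\sum_I\log(1+\vartheta r\zeta_{I,\vartheta})$, we obtain

$$\log\frac{dP_\vartheta}{dP_0}=\vartheta\Delta_n-\frac{\vartheta^2}2\mathcal I+o_p(1),\qquad \Delta_n=r\sum_I\zeta_{I,1}\xrightarrow{D}N(0,\mathcal I).$$

*The bound.* We apply the local asymptotic minimax theorem ([17], Theorem 3.11.5). For such a family, and a normalized target that changes by $a\vartheta$, it states that the supremum over finite sets of $\vartheta$ of the lower limit of the maximal risk is at least $E\ell(aZ/\sqrt{\mathcal I})$. Here $a=\int K\varphi$. A risk under $P_\vartheta$ is an average of risks over $\Psi_n(R)$. Letting $\varphi\to K$ in $L^2$ gives $a^2/\mathcal I\to\sigma_J^2$. □

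PROOF OF THEOREM 3. Increasing $\eta$ slightly, we may assume that $\eta>0$. Start from the model in which $\psi=0$, $\Lambda_0(t)=t$, $X$ is uniform on an interval with $x_1,x_2$ in its interior, and $C$ equals $0$ or $1$ with equal probabilities.

Use the blocks, $\chi$, $\varepsilon$ and $\mu$ of the preceding proof, with $\varphi(0)=1$, but now take

$$h=n^{-1/(2\gamma+1)+c'},\qquad r=h^\gamma,\qquad\varepsilon'=n^{-(1+2c)\eta}.$$

Since $\beta+\eta<\beta^*$, we can choose $c>0$ and then $c'>0$ so small that

$$({\rm A}.11)\qquad \frac r{\varepsilon\varepsilon'}\to0,\qquad nhr^2(\varepsilon^2+n^{-c})\to0.$$

For $\vartheta\in\{0,1\}$, draw independent pairs $(\xi_I,\xi_I')$ with densities

$$1-\frac{3\vartheta r\varphi_I\xi\xi'}{\varepsilon\varepsilon'}$$

with respect to the product of $\mu$ and the uniform law on $\{-1,1\}$. For $u\in I$, multiply the hazard at $x_k+u$ by $\{1+\varepsilon\xi_I\chi(u)\}\exp\{\vartheta r\varphi(u/h)(k-1)\}$, and set

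$$P(C=1|X=x_2+u)=\{1+\varepsilon'\xi'_I\chi(u)\}/2.$$

All these models belong to the stated class for a fixed $R$, and $\alpha=\vartheta r$.

Define $F_I$ as before, with $d_1=0$. Put $G_I(b)=\prod_{i\in I,\,z_i=1}\{1\pm b\chi(U_i)\}$, with the plus sign when $Y_i>0$. The block density $\mathcal L_{I,\vartheta}$ is the prior mean of $G_I(\varepsilon'\xi')F_I(\vartheta r,\varepsilon\xi)$. Hence

$$\begin{aligned}\mathcal L_{I,1}-\mathcal L_{I,0}={}&\frac{G_I(\varepsilon')+G_I(-\varepsilon')}2\int\{F_I(r,\varepsilon\xi)-F_I(0,\varepsilon\xi)\}\,d\mu\\&-r\varphi_I\,\frac{G_I(\varepsilon')-G_I(-\varepsilon')}{2\varepsilon'}\int\frac{3\xi}\varepsilon F_I(r,\varepsilon\xi)\,d\mu.\end{aligned}$$

Here $s_i\le1$. For blocks with at most $k_0$ subjects, the difference is therefore $O(r)$, and $\mathcal L_{I,0}\ge1/2$ for large $n$.

For a regular block, the difference vanishes if $z_i=0$ or $Y_i=0$. In the remaining case both fractions involving $G_I$ equal one. Since $\int3\xi^2\,d\mu=1$, the difference is then

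$$r\{\varphi(U_i/h)-\varphi_I\}(\delta_i-s_i)+O\{r(r+\varepsilon)\}=O\{r(\varepsilon+n^{-c})\}.$$

Squared Hellinger distance is subadditive over independent blocks. Averaging over the covariates and using the block counts from the preceding proof, we find that its value for the two mixtures is at most

$$O\{nhr^2(\varepsilon^2+n^{-c})\}+o(1).$$

This tends to zero by (A.11). For any estimator, the probabilities of an error of at least $r/2$ under the two mixtures consequently sum to at least $1-o(1)$. Since $r=n^{-\beta^*+\gamma c'}$, the theorem holds with constant $\gamma c'/2$. □
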